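# From Margin To Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

For data of radius $R$ separated with margin $\gamma$, put $\kappa=(R/\gamma)^2$. After $m$ examples the perceptron and the support vector machine both have generalisation error of order $\kappa/m$, and this order is optimal. We study the leading constant. A perceptron that abstains at random and passes its undecided cases to a support vector machine has error at most $(1/4+o(1))\kappa/m$ with high probability, as $\kappa\to\infty$. Neither algorithm achieves this alone, and no bound in terms of the training margin can have a constant below $1/2$. When unlabelled data are available we determine the optimal constant exactly: it is $1/(2e)$, and a single linear classifier attains it.

## 1 Introduction

Graepel, Herbrich and Williamson [8, Theorem 4] combined Novikoff's mistake bound [17] with a compression argument. They bounded the generalisation error of the perceptron, with probability $1-\delta$, by

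$$\frac1{m-\kappa^*}\left(\ln\binom m{\kappa^*}+\ln m+\ln\frac1\delta\right),$$

where $\kappa^*$ is the squared ratio of radius to margin on the training set, rounded up. The leading term is of order $(\kappa^*/m)\ln(m/\kappa^*)$.

The logarithm is now known to be unnecessary. Hanneke and Kontorovich proved the bound $O((\kappa^*+\ln(1/\delta))/m)$ for the cyclic perceptron [9], using stable compression [3], and recently for the support vector machine (SVM) with a constant below 648 [10]. Littlestone's online-to-batch conversion [14] gives the same order. Bounds that hold for all large margin hyperplanes at once must keep a logarithm (see [12]).

What remains is the leading constant. The compression bounds of Campi and Garatti [4] have constant $1$, as does the classical leave-one-out bound on the expected error [19]. The smallest constant we know how to obtain from published results is $1/2$, by randomising the predictions of a perceptron and applying a martingale conversion [5] (see Section 3). The lower bound of Vapnik and Chervonenkis ([19], [7, Theorem 14.1]) has constant $1/(2e)\approx0.184$. For general classes of VC dimension $d$ that lower bound is not tight, the correct value being $(1+o(1))d/m$ [13].

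In this paper we prove two upper bounds, in which $\kappa$ refers to the margin of the distribution.

- From labelled data alone, an efficient algorithm attains the constant $1/4$ (Theorem 3).
- With additional unlabelled data, a linear classifier attains the constant $1/(2e)$ (Theorem 4). In this setting the Vapnik–Chervonenkis lower bound is therefore asymptotically exact.

Both hold with probability $1-\delta$, with a remainder that is negligible, uniformly in $m$, when $\ln(4/\delta)=o(\sqrt\kappa)$. Compared with [8] we change the classifier and replace the margin of the sample by that of the distribution. We show that both changes are necessary. We do not determine the exact constant for labelled data alone.

Both proofs rest on one observation. Novikoff's argument accounts only for the squared norm needed to fit the training set. A learner that is still uncertain must also have a weight vector that fluctuates from sample to sample, and the norm and the fluctuation are limited by the same $\kappa$.

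Section 2 defines the algorithm, and Section 3 adds the fluctuation to Novikoff's theorem. The two bounds are proved in Sections 4 and 5. Section 6 gives lower bounds and compares the results.

## 2 Kernel Perceptrons That Abstain

We identify an object with its feature vector $x$ in a separable Hilbert space $\mathcal K$ and assume $\|x\|\le1$. This can be arranged by dividing by $R$, or by normalising the kernel as in [8]. An example $(x,y)$ with $y\in\{-1,+1\}$ is represented by $z=yx$. Examples are drawn iid from a distribution $P$, and $Pg$ denotes $\int g\,dP$.

We write $\operatorname{err}(f)$ for the generalisation error of a classifier $f$. A *randomised classifier* is a distribution over classifiers, and its error is their average error. The letter $C$ denotes absolute constants that may change from line to line.

**Definition 1 (Margin Complexity).** The distribution $P$ has *margin complexity at most $\kappa$* if some $w\in\mathcal K$ satisfies $\|w\|^2\le\kappa$ and $\langle w,z\rangle\ge1$ almost surely. For a separable sequence $Z=(z_1,\dots,z_N)$, the *SVM solution* $u$ is the shortest vector with $\langle u,z_s\rangle\ge1$ for all $s$, and $\kappa(Z)=\|u\|^2$. The empty sequence has $u=0$.

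Necessarily $\kappa\ge1$. Since $u$ is the projection of the origin onto a convex set containing $w$, we have $\langle w-u,u\rangle\ge0$. Hence

$$\|w-u\|^2\le\kappa-\kappa(Z).\tag{1}$$

Our perceptron uses the step size of the relaxation method [1], also known as the passive-aggressive update [6].

**Definition 2 (Relay Classifier).** Given a separable sequence $Z=(z_1,\dots,z_N)$:

1. Set $v_1=0$ and $v_{s+1}=v_s+(1-\langle v_s,z_s\rangle)_+\,z_s$ for $s=1,\dots,N$.
2. Compute the SVM solution $u$.
3. Draw $j\in\{1,\dots,N+1\}$, $\theta\in[0,1]$ and $\theta'\in[-1,1]$ uniformly and independently. Classify $x$ as $\operatorname{sign}\langle v_j,x\rangle$ if $|\langle v_j,x\rangle|>\theta$, and as $\operatorname{sign}(\langle u,x\rangle-\theta')$ otherwise.

The resulting randomised classifier is the *relay classifier* $f_Z$.

The algorithm uses only inner products, so it can be run in dual variables. It needs neither $\kappa$ nor $\delta$.

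On an example $z$, the perceptron $v_s$ abstains with probability $a_s(z)$ and gives a wrong answer with probability $g_s(z)$, where

$$a_s(z)=(1-|\langle v_s,z\rangle|)_+,\qquad g_s(z)=(1-a_s(z))\,\mathbf 1\{\langle v_s,z\rangle<0\}.$$

We split the output of the SVM into *overshoot* and *hinge loss*:

$$\langle u,z\rangle=1+\psi(z)-H(z),\qquad \psi(z)=(\langle u,z\rangle-1)_+,\quad H(z)=(1-\langle u,z\rangle)_+ .\tag{2}$$

Given $j=s$, the relay classifier errs on $z$ with probability

$$e_s(z)=g_s(z)+\tfrac12a_s(z)\min\{H(z),2\}.\tag{3}$$

## 3 A Variance Term for Novikoff's Theorem

Trade-offs between mistakes and abstentions were studied in [18]. The one we need follows from the squared hinge loss bound of [6], whose short proof we include.

**Theorem 1 (Mistakes and Abstentions).** *For every separable sequence $Z$,*

$$\sum_s\big(4g_s(z_s)+a_s(z_s)^2\big)\le\kappa(Z)\qquad\text{and}\qquad X:=\sum_s a_s(z_s)\psi(z_s)\le2\kappa(Z).$$

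*Proof.* Let $h_s=(1-\langle v_s,z_s\rangle)_+$. If $h_s>0$ then $\langle u-v_s,z_s\rangle\ge h_s$. In all cases, therefore, $\|u-v_{s+1}\|^2\le\|u-v_s\|^2-h_s^2$. This gives $\sum_sh_s^2\le\|u\|^2$ and $\|v_{N+1}\|\le2\|u\|$.

The quantity $4g_s(z_s)+a_s(z_s)^2$ equals $h_s^2$ if $\langle v_s,z_s\rangle\ge-1$, and equals $4\le h_s^2$ otherwise. This proves the first claim. For the second, $X\le\sum_sh_s\langle u,z_s\rangle=\langle u,v_{N+1}\rangle\le2\|u\|^2$. $\square$

The constant $1/2$ of the introduction comes from the same calculation. A rule that contradicts $\operatorname{sign}\langle v_s,x\rangle$ with probability $a_s^2/2$ errs with probability at most $h_s^2/2$.

Theorem 1 charges the mistakes of the perceptron at the better rate $1/4$. We now charge the mistakes of the SVM on the abstentions to the part $\kappa-\kappa(Z)$ that Theorem 1 leaves unused. The fact that poorly classified points force variance in the SVM solution also drives the entropy argument of Hanneke and Kontorovich [10]. Here we measure that variance against a martingale built from the perceptron.

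It is convenient to allow *blanks* in a sequence. Both algorithms skip them, and the functions $a_s,g_s,e_s,\psi,H$ and $z\mapsto a_s(z)z$ are zero at a blank. For a law $Q$ of $(z_1,\dots,z_n)$, let $Q_s$ be the conditional law of $z_s$ given its predecessors. In an expression such as $Q_s(a_s\psi)$ only the argument of the function is integrated, and $u$ is held fixed.

**Lemma 1 (Variance Lemma).** *Let $\|w\|^2\le\kappa$, and let $Q$ be any law under which every non-blank $z_s$ satisfies $\langle w,z_s\rangle\ge1$. Then*

$$4\,\mathbf E_Q\sum_sQ_se_s\le\kappa+2\,\mathbf E_Q\Big[\sum_sQ_s(a_s\psi)-X\Big].$$

*Proof.* The functions $a_s$ and $g_s$ are determined by $z_1,\dots,z_{s-1}$. Thus

$$M=\sum_s\big(a_s(z_s)z_s-Q_s(a_sz)\big)$$

is a sum of martingale differences, with $\mathbf E_QM=0$ and $\mathbf E_Q\|M\|^2\le\mathbf E_Q\sum_sa_s(z_s)^2$. By (1) and Theorem 1,

$$2\mathbf E_Q\langle u,M\rangle=2\mathbf E_Q\langle u-w,M\rangle\le\mathbf E_Q\big[\|u-w\|^2+\|M\|^2\big]\le\kappa-4\mathbf E_Q\sum_sQ_sg_s .$$

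Now expand $\langle u,M\rangle$ using (2). The constant term contributes $\sum_s(a_s(z_s)-Q_sa_s)$, which has mean zero. Also $H(z_s)=0$ for every $s$. Hence

$$\mathbf E_Q\langle u,M\rangle=\mathbf E_Q\Big[X-\sum_sQ_s(a_s\psi)+\sum_sQ_s(a_sH)\Big].$$

Combine the two displays and use $4e_s\le4g_s+2a_sH$, which follows from (3). $\square$

## 4 Main Result

To apply Lemma 1 we must show that the overshoot on fresh examples is not much larger than on the training set. To obtain a PAC bound we do so under the law conditioned on failure, a device that goes back to Marton [15].

We use two standard facts about relative entropy. The first is the Donsker–Varadhan inequality: for bounded $F$,

$$QF\le\operatorname{KL}(Q\|P)+\ln Pe^F.\tag{4}$$

The second is the chain rule: if $Q$ has density at most $e^\ell$ with respect to $P^n$, then

$$\mathbf E_Q\sum_s\operatorname{KL}(Q_s\|P)=\operatorname{KL}(Q\|P^n)\le\ell .\tag{5}$$

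**Lemma 2 (Change of Measure).** *For probability measures $P,Q$, a function with $|g|\le b$, and $0<\eta\le1$,*

$$|Qg-Pg|\le\eta P|g|+\frac b\eta\operatorname{KL}(Q\|P).$$

*Proof.* Apply (4) to $F=\pm\eta g/b$. Since $|F|\le1$, we have $\ln Pe^F\le PF+PF^2\le PF+\eta^2P|g|/b$. $\square$

Let $P$ have margin complexity at most $\kappa$. Let $P_p$ produce an example from $P$ with probability $p<1$ and a blank otherwise. The next proof uses the fact that, given the points on the margin, the other points are still independent. The same property of convex hulls is used in [2].

**Lemma 3 (Overshoot Lemma).** *Let $Q$ have density at most $e^\ell$ with respect to $P_p^n$, and let $N$ be the number of non-blank entries. For $0<\eta\le1$,*

$$\mathbf E_Q\Big[\sum_sQ_s(a_s\psi)-X\Big]\le6\eta\kappa+\frac{5\sqrt\kappa\,\ell}\eta+2p\sqrt\kappa\,\mathbf E_QN .$$

*Proof.* We first work under $P_p^n$. Let $I$ be the set of non-blank positions with $\langle u,z_s\rangle=1$. Deleting inactive constraints does not change the minimiser of a strictly convex problem, so $u$ is the SVM solution of $z_I$.

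Fix a set $J$ and non-blank values $z_J$ whose SVM solution $u_J$ satisfies $\langle u_J,z_s\rangle=1$ for all $s\in J$. Then $I=J$ holds exactly when every other entry lies in

$$O=\{\text{blank}\}\cup\{z:\langle u_J,z\rangle>1\}.$$

Given $(I,z_I)$, the other entries are therefore iid with law $P_p(\cdot\mid O)$, and $\psi$ is a fixed function vanishing outside $O$.

Let $\beta=\eta/\sqrt\kappa$ and $s\notin I$. Conditionally on $(I,z_I)$ and on the entries before $s$, the mean of $e^{-\beta a_s(z_s)\psi(z_s)}$ is

$$1-\frac{P_p(1-e^{-\beta a_s\psi})}{P_p(O)}\le\exp\big(-P_p(1-e^{-\beta a_s\psi})\big).$$

Entries in $I$ contribute nothing to $X$. Taking conditional expectations successively gives

$$\mathbf E_{P_p^n}\exp\Big(\sum_{s\notin I}P_p(1-e^{-\beta a_s\psi})-\beta X\Big)\le1 .$$

Apply (4) to this exponent. We have $0\le a_s\psi\le\sqrt\kappa$, and $1-e^{-t}\ge t/(1+\eta)$ for $0\le t\le\eta$. Each of the at most $N$ indices in $I$ has $P_p(a_s\psi)\le p\sqrt\kappa$. Thus

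$$\mathbf E_Q\sum_sP_p(a_s\psi)\le(1+\eta)\Big(\mathbf E_QX+\frac{\sqrt\kappa\,\ell}\eta\Big)+p\sqrt\kappa\,\mathbf E_QN .$$

Lemma 2 holds for each realisation of $u$. Together with (5) it gives

$$\mathbf E_Q\sum_sQ_s(a_s\psi)\le(1+\eta)\,\mathbf E_Q\sum_sP_p(a_s\psi)+\frac{\sqrt\kappa\,\ell}\eta .$$

The claim follows from $(1+\eta)^2\le1+3\eta\le4$ and $X\le2\kappa$. $\square$

The last term of Lemma 3 disappears when almost all entries are blank, that is, when the sample size is Poisson. Write

$$\Delta(\kappa,\ell)=\kappa^{3/4}\ell^{1/2}+\kappa^{1/2}\ell .$$

**Theorem 2 (Poisson Sample Size).** *Let $P$ have margin complexity at most $\kappa$, and let $Z$ consist of $N\sim\operatorname{Poisson}(\lambda)$ iid examples. Then*

$$\mathbf E\operatorname{err}(f_Z)\le\frac\kappa{4\lambda}.$$

*More generally, for every event $E$ determined by $Z$ with probability at least $e^{-\ell}$,*

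$$\mathbf E[\operatorname{err}(f_Z)\mid E]\le\frac1\lambda\Big(\frac\kappa4+14\Delta(\kappa,\ell)\Big).$$

*Proof.* Take $n$ large and $p=\lambda/n$. Let $Z$ be the non-blank subsequence of a draw from $P_p^n$. Let $Q$ be $P_p^n$ conditioned on $E$, and put $\ell_n=-\ln P_p^n(E)$.

Fix $0<\eta\le1/2$. Lemma 2 gives $P_pe_s\le(1+2\eta)(Q_se_s+\operatorname{KL}(Q_s\|P_p)/\eta)$. By (5) and Lemmas 1 and 3,

$$\begin{aligned}4\mathbf E_Q\sum_sP_pe_s&\le(1+2\eta)\Big(\kappa+12\eta\kappa+\frac{14\sqrt\kappa\,\ell_n}\eta+4p\sqrt\kappa\,\mathbf E_QN\Big)\\&\le\kappa+26\eta\kappa+\frac{28\sqrt\kappa\,\ell_n}\eta+8p\sqrt\kappa\,\mathbf E_QN .\end{aligned}$$

Given $Z$, the positions of the blanks are uniform, also under $Q$. Each of the $N+1$ gaps between and around the examples thus contains $(n-N)/(N+1)$ blanks on average. For $s$ in the $j$th gap, $P_pe_s$ is $p$ times the error of the relay classifier given the index $j$. Keeping only the blank positions, we get

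$$\mathbf E_Q\sum_sP_pe_s\ge\mathbf E_Q\big[p(n-N)\operatorname{err}(f_Z)\big]\ge\lambda\mathbf E_Q\operatorname{err}(f_Z)-p\,\mathbf E_QN .$$

Let $n\to\infty$. The law of $Z$ converges in total variation to that of the Poisson sample. Hence $\lim\ell_n\le\ell$ and $p\,\mathbf E_QN\le p\lambda e^{\ell_n}\to0$, and so

$$4\lambda\,\mathbf E[\operatorname{err}(f_Z)\mid E]\le\kappa+26\eta\kappa+28\sqrt\kappa\,\ell/\eta .$$

If $\ell=0$, let $\eta\to0$. Otherwise choose $\eta=\min\{1/2,\ \ell^{1/2}\kappa^{-1/4}\}$, for which the last two terms sum to at most $56\Delta(\kappa,\ell)$. $\square$

Given $m$ examples, draw $N$ from the $\operatorname{Poisson}(m)$ law conditioned on $N\le m$, and train on the first $N$ examples.[1] The condition has probability at least $1/2$, since $m$ is a median of that law.

Suppose the error exceeded the bound of Theorem 2, with $\lambda=m$ and $\ell=\ln(4/\delta)$, with probability more than $\delta$. In the Poisson model, the event that this happens and $N\le m$ would have probability at least $e^{-\ell}$. Conditioning on it would contradict Theorem 2. This proves our main result.

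> **Theorem 3 (Margin Bound).** *Let $P$ have margin complexity at most $\kappa$, let $m\ge1$ and $0<\delta<1$, and put $\ell=\ln(4/\delta)$. With probability at least $1-\delta$ over the $m$ examples and the draw of $N$, the generalisation error of the relay classifier is at most*
>
> $$\frac1m\Big(\frac\kappa4+14\,\kappa^{3/4}\ell^{1/2}+14\,\kappa^{1/2}\ell\Big).\tag{6}$$

Like the bound of [8], this has a form that holds for every distribution. It involves the margin an SVM would achieve on a larger sample, which the learner never sees.

**Corollary 1 (Arbitrary Distributions).** *Let $P$ be any distribution on the unit ball. Extend the training set to an iid sample $Z'$ of size $n\ge2m^2/\delta$, and put $\ell=\ln(4/\delta)$. With probability at least $1-2\delta$, if $Z'$ is separable then the relay classifier has error at most $\big(\kappa(Z')/4+16\Delta(\kappa(Z'),\ell)\big)/m$.*

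*Proof.* Define the classifier arbitrarily on inseparable training sets. Given $Z'$ as a multiset, the training set is drawn from it without replacement. This is within total variation distance $m^2/(2n)\le\delta/4$ of drawing with replacement. Apply Theorem 3 to the empirical distribution of $Z'$. Except with probability $5\delta/4$, the error on $Z'$ is at most (6) with $\kappa=\kappa(Z')$.

The error on the $n-m\ge m^2$ unused examples is larger by at most $1/m$. By Hoeffding's inequality, the true error exceeds that by at most $\sqrt\ell/m$, except with probability $\delta/4$. Finally, $1+\sqrt\ell\le2\Delta(\kappa(Z'),\ell)$. $\square$

Randomisation at prediction time can be removed by validation.

**Lemma 4 (Derandomisation).** *Let $0\le\beta\le1$, $\ell=\ln(4/\delta)$ and $\Delta=\Delta(\kappa,\ell)$. Suppose that, for all $m$ and $\delta$, some learner returns a randomised classifier of error at most $(\beta\kappa+C\Delta)/m$ with probability $1-\delta$. Then a learner that knows $\kappa$ and $\delta$ can return one of the underlying deterministic classifiers with the same guarantee and a larger $C$.*

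*Proof.* Put $\varepsilon=\kappa^{-1/4}/4$. We may assume $\varepsilon m\ge1$, since otherwise the bound exceeds one. Hold out $m'=\lceil\varepsilon m\rceil\le2\varepsilon m$ examples and train on the rest with confidence parameter $\delta/2$. Since $\varepsilon\kappa\le\Delta$, the resulting error bound $r$ still has the form $(\beta\kappa+C\Delta)/m$. So does $r'=(1+\varepsilon)r$.

Draw $k=\lceil2\ell/\varepsilon\rceil$ classifiers from the output. By Markov's inequality each has error at most $r'$ with probability at least $\varepsilon/2$. Hence one of them does, except with probability $e^{-\ell}$.

Return the classifier with the fewest held-out errors. By Bernstein's inequality and the union bound, except with probability $e^{-\ell}$ its error is at most

$$r'+C\big(\sqrt{r'\Lambda/m'}+\Lambda/m'\big),\qquad\Lambda=\ell+\ln(2k)\le C\ell\kappa^{1/4}.$$

Here $\Lambda/m'\le C\sqrt\kappa\,\ell/m\le C\Delta/m$ and $r'\Lambda/m'\le C\Delta^2/m^2$. $\square$

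Thus the constant $1/4$ is also attained by a deterministic rule built from two weight vectors.

## 5 The Exact Constant with Unlabelled Data

Unlabelled data allow us to replace the SVM solution by a posterior mean. We can then use its fluctuations at all sample sizes up to $m$ together, with the following weights.

**Lemma 5 (Weights).** *On $[0,1]$ let $B(t)=\sqrt{1-(1-t)e^t}$ and $c=1+B'-B$. These functions are smooth, and they satisfy $B(0)=0$, $B(1)=1$, $c(1)=e/2$, $0\le c\le2$ and*

$$2c-c^2-(B')^2-2c'B=0.\tag{7}$$

*Proof.* Let $Y=B^2$, so that $Y'=te^t$. Then $B(t)=t\big(\int_0^1se^{st}ds\big)^{1/2}$, which gives smoothness. The boundary values follow from $2BB'=te^t$. The left side of (7) equals $1-Y''+2Y'-Y$, which is zero.

Since $B'\ge0$ and $B\le1$, we have $c\ge0$. For $t>0$, the inequality $c\le2$ is equivalent to $te^t\le2B+2Y$. From $Y\ge t^2/2+t^3/3$ we get

$$2B+2Y\ge t\big(\sqrt2+t+\tfrac23t^2\big)\ge t(1+t+t^2)\ge te^t.\qquad\square$$

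Fix a pool of objects $x_1,\dots,x_n$, and let $\mu$ be uniform on their indices. For a separable labelling $y\in\{-1,+1\}^n$, let $w_y$ be the SVM solution of the labelled pool. Let $\mathcal Y$ be the set of labellings with $\|w_y\|^2\le\kappa$.

A joint law of a labelling $y\in\mathcal Y$ and indices $i_1,\dots,i_m$ is called *$\ell$-admissible* if, given $y$, the indices have density at most $e^\ell$ with respect to $\mu^m$. Let $\mathcal F_t$ be generated by the first $t$ indices and their labels. We bound the error of a random draw from the posterior, which is the Gibbs rule studied in [11].

**Lemma 6 (Gibbs Error).** *Let $\ell\ge1$. Under any $\ell$-admissible law, a labelling $y'$ drawn from the posterior given $\mathcal F_m$ satisfies*

$$\mathbf E\,\mu(y'\ne y)\le\frac1m\Big(\frac\kappa{2e}+C\Delta(\kappa,\ell)\Big).\tag{8}$$

*Proof.* Write $w=w_y$ and $q(i)=y(i)\langle w,x_i\rangle\ge1$. Define

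$$w_t=\mathbf E[w\mid\mathcal F_t],\qquad\bar y_t=\mathbf E[y\mid\mathcal F_t],\qquad r_t=y-\bar y_t,\qquad\sigma_t=\mathbf E\,\mu(|r_t|q).$$

Since $|r_t|=yr_t=1-y\bar y_t$, we have

$$\mathbf E\,\mu(1-\bar y_t^2)=\mathbf E\,\mu(r_t^2)=\mathbf E\,\mu|r_t|\le\sigma_t .$$

The left side of (8) equals $\frac12\mathbf E\,\mu(1-\bar y_m^2)$, so it is at most $\sigma_m/2$.

*Step 1: correlations.* For $s\le t$ we claim

$$\mathbf E\,\mu\big(r_s\langle w-w_t,x\rangle\big)=\sigma_t,\qquad\mathbf E\,\mu\big|r_s\langle w-w_t,x\rangle\big|\le2\sigma_s+\sigma_t.\tag{9}$$

Both $r_s-r_t$ and $w_t$ are $\mathcal F_t$-measurable, while $w-w_t$ and $r_t$ have conditional mean zero. The first expression therefore equals $\mathbf E\,\mu(r_t\langle w,x\rangle)=\sigma_t$.

For the second, use $|\langle w-w_t,x\rangle|\le q+\mathbf E[q\mid\mathcal F_t]$. At each index,

$$\mathbf E\big[|r_s|\,\mathbf E[q\mid\mathcal F_t]\big]=\mathbf E\big[q(1-\bar y_s\bar y_t)\big]\le\mathbf E\big[q(|r_s|+|r_t|)\big],$$

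where the inequality follows from $(1-y\bar y_s)(1-y\bar y_t)\ge0$. This proves (9).

For $0\le s<m$, let $Q_s$ now denote the law of $i_{s+1}$ given $(y,i_1,\dots,i_s)$. Put $k_s=\mathbf E\operatorname{KL}(Q_s\|\mu)$, so that $\sum_sk_s\le\ell$ by (5). For $t\ge s$ put $G_{s,t}=\mathbf E\,Q_s(r_s\langle w-w_t,x\rangle)$. Fix $0<\eta\le1/14$. By Lemma 2 and (9),

$$|G_{s,t}-\sigma_t|\le\eta(2\sigma_s+\sigma_t)+4\sqrt\kappa\,k_s/\eta.\tag{10}$$

*Step 2: two martingales.* Let

$$\xi_s=r_s(i_{s+1})\,x_{i_{s+1}},\qquad\zeta_s=\xi_s-Q_s(r_sx),\qquad d_s=w_{s+1}-w_s .$$

The $d_s$ are martingale differences for the filtration $\mathcal F_s$. The $\zeta_s$ are martingale differences for the filtration generated by $(y,i_1,\dots,i_s)$. In particular $\mathbf E\langle w,\zeta_s\rangle=0$, and $\mathbf E\langle w_t,\zeta_s\rangle=0$ for $t\le s$.

Since $\xi_s$ is $\mathcal F_{s+1}$-measurable, $\mathbf E\langle w_t,\xi_s\rangle=\mathbf E\langle w,\xi_s\rangle$ for $t>s$. It follows that

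$$\mathbf E\langle w_t,\zeta_s\rangle=G_{s,t}\quad(t>s),\qquad\mathbf E\langle d_s,\xi_s\rangle=G_{s,s}.$$

Lemma 2 applied to $r_s^2\le4$ gives

$$\mathbf E\|\zeta_s\|^2\le\mathbf E\|\xi_s\|^2\le(1+\eta)\sigma_s+4k_s/\eta.\tag{11}$$

From $\|d_s\|^2\ge2\langle d_s,\xi_s\rangle-\|\xi_s\|^2$, (10) and (11) we obtain

$$\mathbf E\|d_s\|^2\ge(1-7\eta)\sigma_s-12\sqrt\kappa\,k_s/\eta.\tag{12}$$

As $\sum_s\mathbf E\|d_s\|^2\le\kappa$, this implies

$$S:=\sum_{s<m}\sigma_s\le2\kappa+24\sqrt\kappa\,\ell/\eta.\tag{13}$$

*Step 3: expanding a square.* For $0\le s<m$ set

$$c_s=c(s/m),\qquad b_s=m\big(B((s+1)/m)-B(s/m)\big),$$

and set $c_m=0$. Define

$$M=\sum_{s<m}b_s\zeta_s,\qquad V=\sum_{s<m}c_sd_s=\sum_{t=1}^m(c_{t-1}-c_t)(w_t-w_0).$$

Expand $\mathbf E\|w+M-V\|^2\ge0$, using Step 2 and $\mathbf E\langle w,d_s\rangle=\mathbf E\|d_s\|^2$. The result is

$$\kappa\ge\sum_{s<m}(2c_s-c_s^2)\,\mathbf E\|d_s\|^2-\sum_{s<m}b_s^2\,\mathbf E\|\zeta_s\|^2+2\sum_{t=1}^m(c_{t-1}-c_t)\sum_{s<t}b_sG_{s,t}.$$

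By Lemma 5 we have $0\le2c_s-c_s^2\le1$ and $|b_s|\le C$. Also $|c_{t-1}-c_t|\le C/m$ for $t<m$, and $0\le c_{m-1}\le2$. Inserting (10)–(12) gives

$$\kappa+C\eta(S+m\sigma_m)+C\sqrt\kappa\,\ell/\eta\ \ge\ \sum_{t<m}\nu_t\sigma_t+2c_{m-1}m\sigma_m,$$

where

$$\nu_t=2c_t-c_t^2-b_t^2+2m(c_{t-1}-c_t)B(t/m)$$

and the last term is omitted for $t=0$.

By smoothness, $\nu_t$ is within $C/m$ of the left side of (7) at $t/m$. Hence $|\nu_t|\le C/m$. Likewise $2c_{m-1}\ge e-C/m$. Using (13), we conclude that

$$(e-C\eta-C/m)\,m\sigma_m\le(1+C\eta+C/m)\,\kappa+C\sqrt\kappa\,\ell/\eta .$$

The bound (8) is trivial if $m\le\kappa/(2e)$. After enlarging its constant, it is also trivial if $m$ is below any given absolute constant. In the remaining case $\kappa/m\le2e$. Taking $\eta=\min\{\eta_0,\ \ell^{1/2}\kappa^{-1/4}\}$ for a small absolute constant $\eta_0$ then gives $m\sigma_m\le\kappa/e+C\Delta(\kappa,\ell)$. $\square$

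The minimax theorem removes the prior.

> **Theorem 4 (Sharp Margin Bound).** *There is a learner which, given $\kappa$, $\delta$, $m$ labelled examples and $m^2$ unlabelled examples, returns a single linear classifier with the following property. For every $P$ of margin complexity at most $\kappa$, with probability at least $1-\delta$ its generalisation error is at most*
>
> $$\frac1m\Big(\frac\kappa{2e}+C\kappa^{3/4}\ell^{1/2}+C\kappa^{1/2}\ell\Big),\qquad\ell=\ln(4/\delta).$$

*Proof.* Form the pool from all $n=m+m^2$ objects in random order. Its true labelling belongs to $\mathcal Y$ almost surely.

Consider the following game. One player chooses a map from sequences of $m$ labelled indices to distributions on $\mathcal Y$. The other chooses an $\ell$-admissible law. The payoff is $\mathbf E\,\mu(y'\ne y)$, where $y'$ is drawn from the output of the map.

Both strategy sets are polytopes and the payoff is bilinear. By Lemma 6 and the minimax theorem, some map has payoff at most the right side of (8) against every admissible law. Fix one such map for each of the finitely many sets $\mathcal Y$ that can occur.

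For a fixed $y$ and iid uniform indices, the average error on the pool of this map's output exceeds the right side of (8) with probability less than $e^{-\ell}$. Otherwise, conditioning on that event would give an admissible law with a larger payoff.

The learner can simulate iid indices. Given the labelled pool, the positions of its $m$ labelled examples are a uniform ordered sample without replacement. When $k$ distinct indices have been used, it repeats a uniformly chosen one with probability $k/n$, and otherwise takes the next labelled position.

It remains to pass from the pool to $P$. The Rademacher margin bound [16, Chapter 5] states that, with probability at least $1-e^{-\ell}$, every $w'$ with $\|w'\|^2\le\kappa$ satisfies

$$P(\langle w',z\rangle\le0)\le\frac1n\#\{i:\langle w',z_i\rangle<1\}+2\sqrt{\frac\kappa n}+\sqrt{\frac\ell{2n}} .$$

For $w'=w_{y'}$ the first term is $\mu(y'\ne y)$. The other two are at most $C\Delta(\kappa,\ell)/m$, because $n\ge m^2$. The randomised linear classifier $w_{y'}$ therefore satisfies the stated bound with probability at least $1-2e^{-\ell}\ge1-\delta$. Lemma 4 turns it into a single linear classifier. $\square$

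Unlike the relay classifier, this learner is not claimed to be efficient.

## 6 Consequences for Perceptrons and Support Vector Machines

We now show what cannot be improved. Part 1 below is the construction of Vapnik and Chervonenkis [19], [7, Theorem 14.1], stated in probability. The other two parts are variations on it.

**Theorem 5 (Lower Bounds).**

1. *Let $m\ge\kappa\ge3$. For every learner, even one told the distribution of the objects, there is a distribution of margin complexity at most $\kappa$ on which its error is at least $(\kappa/(2e)-2\sqrt\kappa)/m$ with probability at least $1/2$.*
2. *If the learner returns a linear classifier with weight vector $\sum_i\alpha_iz_i\ne0$, where all $\alpha_i\ge0$, the same holds with $(\kappa/e-2\sqrt\kappa)/m$.*
3. *Let $\beta<1/2$ and $K\ge1$. For all large $m$ and every learner, there is a separable distribution on which, with probability at least $1/2$, the training set satisfies $\kappa(Z)\ge K$ and the error is at least $\beta\kappa(Z)/m$.*

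*Proof.* Take $d\le m$ orthonormal objects. Give each of the first $d-1$ probability $\tau/m$, where $0<\tau\le1$, and give the last the remaining mass. Choose their labels uniformly at random. Every labelling has margin complexity at most $d$.

Let $U$ count the objects among the first $d-1$ that are absent from the training set. The indicators of absence are negatively correlated, so

$$\mathbf EU=(d-1)(1-\tau/m)^m,\qquad\operatorname{Var}U\le d/4 .$$

Let $L$ be the sum of the learner's error probabilities on these $U$ objects. Given the data and the learner's output, the summands are independent, lie in $[0,1]$ and have mean $1/2$. Hence $\mathbf EL=\mathbf EU/2$ and $\operatorname{Var}L\le d/2$. The error is at least $\tau L/m$. A probability bound that holds for random labels also holds for some fixed labelling.

For part 1 take $\tau=1$ and $d=\lfloor\kappa\rfloor$. Then $\mathbf EU\ge(d-2)/e$. Chebyshev's inequality gives $L\ge(d-2)/(2e)-\sqrt d$ with probability at least $1/2$, which suffices.

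For part 2 take $\tau=1$ and $d=\lfloor\kappa\rfloor-1$. Use instead positively labelled unit vectors with pairwise inner products $-\varepsilon$. Their margin complexity is $d/(1-\varepsilon(d-1))$, which is at most $\kappa$ for small $\varepsilon>0$. Every absent object receives a negative output, so the error is at least $U/m$. By Chebyshev's inequality, $U\ge(d-2)/e-\sqrt d\ge\kappa/e-2\sqrt\kappa$ with probability at least $3/4$.

For part 3 use the orthonormal objects with $d=m\to\infty$. Here $\kappa(Z)$ is the number of distinct objects seen. In probability, $\kappa(Z)/d\to1-e^{-\tau}$ and $\tau L/d\to\tau e^{-\tau}/2$. The ratio of the second limit to the first exceeds $\beta$ for small $\tau$. $\square$

| learner | margin measured on | upper bound | lower bound for all learners |
|---|---|---|---|
| perceptron [8] | training set | about $\ln(em/\kappa)$ | $1/2$ |
| perceptron [9], SVM [10] | training set | an absolute constant | $1/2$ |
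| randomised perceptron, from [5, 6] | training set | $1/2$ | $1/2$ |
| relay classifier (Theorem 3) | distribution | $1/4$ | $1/(2e)$ |
| linear classifier, with unlabelled data (Theorem 4) | distribution | $1/(2e)$ | $1/(2e)$ |

Table 1: The coefficient of $\kappa/m$ in bounds holding with fixed confidence greater than $1/2$, as $\kappa\to\infty$.

Theorem 5 has three consequences, summarised in part by Table 1.

- By part 1 and Theorem 4, the best error guarantee with unlabelled data is $(1+o(1))\kappa/(2em)$. This holds uniformly in $m\ge\kappa$ whenever $\delta<1/2$ and $\ln(4/\delta)=o(\sqrt\kappa)$.
- Part 2 applies to the SVM and to every solution of the perceptron in [8]. Since $1/e>1/4$, the relay classifier has a smaller worst-case error than either for large $\kappa$. No sharper analysis of those algorithms could give Theorem 3.
- By part 3, no learner satisfies (6) with $\kappa$ replaced by its value on the training set. The difference $\kappa-\kappa(Z)$ used in Lemma 1 is essential.

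## 7 Conclusion

We have added a variance term to Novikoff's argument and used it to lower the leading constant of the margin bound to $1/4$ with an efficient algorithm. With unlabelled data the same idea gives the optimal constant $1/(2e)$. The high-probability gains are asymptotic. We have not optimised the remainder, and for moderate $\kappa$ or very small $\delta$ earlier bounds may be smaller.

For labelled data alone, the optimal constant lies between $1/(2e)\approx0.184$ and $1/4$. The proof of Lemma 6 does not settle this case, because an object drawn from an unknown distribution can itself carry information about $w$. It remains open whether unlabelled data improve the constant at all, and whether $1/(2e)$ can be attained efficiently.

## Footnotes

[1] This discards $O(\sqrt m)$ examples on average. One may instead keep all $m$ examples and condition on $N=m$, which has probability at least $1/(e\sqrt m)$. The bound (6) then holds with $\ell=\ln(e\sqrt m/\delta)$.
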